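\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\de}{\,\mathrm{d}}

\title{The exact regions of Chatterjee's $\xi$ and Kendall's $\tau$ with
Blomqvist's $\beta$ for conditionally increasing copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orenday Lares and Rockel found all pairs of Chatterjee's $\xi$ and Blomqvist's $\beta$ that occur for stochastically increasing bivariate copulas.
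They left open both boundaries for conditionally increasing copulas, which are stochastically increasing in both directions.
We prove that the region for this class is given by $0\le\beta\le1$ and $\beta^2/2\le\xi\le1-(1-\beta)^2$.
For each value of $\beta$, the only minimizer is a $2\times2$ checkerboard copula, and the only maximizer is independent on a central square and comonotonic outside it.
In the same class, the upper bound $1-(1-\beta)^2$ also holds for Kendall's $\tau$, Spearman's footrule and Gini's $\gamma$, and we obtain the exact regions of $\beta$ with these coefficients and with Spearman's $\rho$.
None of the five regions shrinks if the copula is required to be exchangeable, radially symmetric and totally positive as a measure.
If instead stochastic increasingness in the reverse direction is weakened to left and right tail monotonicity, the sharp upper bound for $\xi$ rises to $1-\frac34(1-\beta)^2-\frac14(1-\beta)^3$.
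The main tools are two sharp integral inequalities for separately convex functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Rank coefficients of the same pair of random variables constrain one another, and the constraints tighten when the type of dependence is known.
The \emph{exact region} of two coefficients over a class of copulas, the set of value pairs that occur in the class, measures this effect.
Over all copulas, it is known for many classical pairs, for example for Kendall's $\tau$ and Spearman's $\rho$ \cite{SPT} and for Blomqvist's $\beta$ with the other measures of concordance \cite{KKMO,Nelsen}.

Chatterjee's rank correlation $\xi$ \cite{Chatterjee,DSS} measures how far the second variable is determined by the first.
Its regions with $\rho$ and with Spearman's footrule $\psi$ are studied in \cite{AR,RockelFootrule}, and regions for lower semilinear copulas in \cite{FLS}.
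Positive dependence matters a great deal here.
If the second variable is stochastically increasing (SI) in the first, then $\xi\le\psi$ \cite{RockelFootrule,SS} and $\xi\le\tau$ \cite{RockelKendall}, and neither inequality is true in general.

Blomqvist's $\beta$ \cite{Blomqvist} depends on a single value of the copula.
Orenday Lares and Rockel \cite{OR} proved that every copula satisfies $|\beta|^3\le2\xi$, and that the exact region for SI copulas is given by
\begin{equation}\label{eq:OR}
0\le\beta\le1,\qquad\tfrac12\beta^3\le\xi\le1-\tfrac34(1-\beta)^2.
\end{equation}
Siburg \cite{Siburg} has since extended the cubic bound from the center to all interior points of the unit square.
For $0<\beta<1$, the extremal copulas in \eqref{eq:OR} cease to be SI when the two variables are interchanged.
Many standard models, including all those with a totally positive density, are SI in both directions \cite{Lehmann}.
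Such copulas are called \emph{conditionally increasing} (CI) \cite{MS}, and both boundaries of their region are listed as open in \cite[Sec.~6]{OR}.
We determine these boundaries, and we show that total positivity and symmetry allow no further improvement.

For a bivariate copula $C$, the two coefficients are
\[
\xi(C)=6\int_0^1\!\!\int_0^1\bigl(\partial_1C(u,v)\bigr)^2\de u\de v-2,
\qquad
\beta(C)=4C(\tfrac12,\tfrac12)-1.
\]
Write $\Pi(u,v)=uv$, $M(u,v)=\min\{u,v\}$ and $\ell(u)=\min\{u,1-u\}$.
For $b\in[0,1]$, the \emph{checkerboard copula} is
\[
\Gamma_b(u,v)\coloneqq uv+b\,\ell(u)\ell(v).
\]
For a closed interval $I\subseteq[0,1]$, the \emph{block copula} $O_I$ spreads mass $|I|$ uniformly over $I^2$ and agrees with $M$ outside $I^2$.
We abbreviate $O_b\coloneqq O_{[b/2,\,1-b/2]}$.

\begin{theorem}[Exact $\xi$--$\beta$ region for CI copulas]\label{thm:main}
We have
\[
\bigl\{(\xi(C),\beta(C)):C\text{ is CI}\bigr\}
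=\bigl\{(x,y)\in[0,1]^2:\tfrac12y^2\le x\le1-(1-y)^2\bigr\}.
\]
Among CI copulas with $\beta=b$, the smallest value of $\xi$ is attained only by $\Gamma_b$ and the largest only by $O_b$.
Every point of the region is attained by a CI copula that is exchangeable, radially symmetric and totally positive as a measure.
\end{theorem}

Thus the exponent $3$ in \eqref{eq:OR} improves to $2$, and the factor $\frac34$ improves to $1$.
In particular, CI copulas satisfy $\xi\le2\beta$, whereas an SI copula can have $\beta=0$ and $\xi=\frac14$.

The left boundary follows quickly from an estimate in \cite{OR}.
The right boundary needs a new argument.
The proof of \eqref{eq:OR} passes to the largest copula with a given median section, and this operation destroys the CI property.
We work instead with the function $u+v-2C(u,v)$, which is convex in each variable exactly when $C$ is CI.
A differential inequality links its values on the two diagonals through the center.
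Integrating this inequality gives $\psi\le1-(1-\beta)^2$, and $\xi\le\psi$ completes the argument.

The same two families are extremal for the classical coefficients, including Gini's $\gamma$.

\begin{theorem}[Exact regions for $\tau$, $\psi$, $\gamma$ and $\rho$]\label{thm:conc}
Every CI copula $C$ with $\beta(C)=b$ satisfies
\begin{align*}
\tfrac12b&\le\tau(C)\le1-(1-b)^2,&\tfrac12b&\le\psi(C)\le1-(1-b)^2,\\
\tfrac23b&\le\gamma(C)\le1-(1-b)^2,&\tfrac34b&\le\rho(C)\le1-(1-b)^3.
\end{align*}
The lower bounds are attained by $\Gamma_b$, and each upper bound is attained only by $O_b$.
For $b\in[0,1]$, every value in each of the four intervals is attained by a CI copula with $\beta=b$ that is exchangeable, radially symmetric and totally positive as a measure.
\end{theorem}

Over all copulas, the best factors in front of these powers of $1-b$ are $\frac14$ for $\tau$, $\frac38$ for $\psi$ and $\gamma$, and $\frac3{16}$ for $\rho$, see \cite[Exercise~5.17]{Nelsen} and \cite{KKMO}.
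An SI copula can still have $\tau=1-\frac12(1-b)^2$ \cite[Prop.~5.3]{OR}.
The hardest part of Theorem~\ref{thm:conc} is the upper bound for $\tau$, which is an indefinite quadratic functional of $C$.
We bound $1-\tau$ from below by the areas under one vertical and one horizontal section of $M-C$, up to a product term of unknown sign.
We then move the crossing point of the two sections along the anti-diagonal until this product is a square.

Our last result shows what is lost under weaker assumptions.
Let $C^\top(u,v)\coloneqq C(v,u)$, and call a copula \emph{tail monotone} if it is both left tail decreasing and right tail increasing.
Every SI copula is tail monotone.

\begin{theorem}[Exact regions under weaker assumptions]\label{thm:weak}
Let $b\in[0,1]$, and consider copulas $C$ with $\beta(C)=b$.
\begin{enumerate}
\item Among those for which $C^\top$ is SI, the range of $\xi(C)$ is $[\frac12b^2,1]$.
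\item Among those for which $C$ is SI and $C^\top$ is tail monotone, the range of $\xi(C)$ is
\[
\bigl[\tfrac12b^2,\ 1-\tfrac34(1-b)^2-\tfrac14(1-b)^3\bigr].
\]
\end{enumerate}
Neither class contains a copula with $\beta<0$.
\end{theorem}

Letting $b\to1$ in (ii) shows that tail monotonicity of $C^\top$ does not allow the factor $\frac34$ in \eqref{eq:OR} to be replaced by any larger constant.
Table~\ref{tab:regions} compares the classes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Assumption&$\min\xi$&$\max\xi$&Reference\\
\hline
none&$b^3/2$&$1$&\cite{OR}\\
$C$ SI&$b^3/2$&$1-\frac34(1-b)^2$&\cite{OR}\\
$C^\top$ SI&$b^2/2$&$1$&Theorem~\ref{thm:weak}\\
$C$ SI, $C^\top$ tail monotone&$b^2/2$&$1-\frac34(1-b)^2-\frac14(1-b)^3$&Theorem~\ref{thm:weak}\\
$C$ and $C^\top$ SI&$b^2/2$&$1-(1-b)^2$&Theorem~\ref{thm:main}\\
totally positive measure&$b^2/2$&$1-(1-b)^2$&Theorem~\ref{thm:main}\\
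\hline
\end{tabular}
\caption{Extreme values of $\xi(C)$ given $\beta(C)=b\in[0,1]$.}
\label{tab:regions}
\end{table}

Section~\ref{sec:prelim} fixes the definitions and translates the problem into one about separately convex functions.
Section~\ref{sec:blocks} describes the extremal copulas.
Sections~\ref{sec:ci}, \ref{sec:conc} and~\ref{sec:weak} prove the three theorems in turn, and Section~\ref{sec:end} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{Nelsen} for basic facts on copulas, and we write $\mu_C$ for the probability measure with distribution function $C$.
A copula is \emph{exchangeable} if $C=C^\top$, and \emph{radially symmetric} if $\mu_C$ is invariant under $(u,v)\mapsto(1-u,1-v)$.

\medskip\noindent\emph{Dependence measures.}
The four classical coefficients are
\begin{align*}
\tau(C)&=1-4\int_0^1\!\!\int_0^1\partial_1C\,\partial_2C\de u\de v,&
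\psi(C)&=6\int_0^1C(s,s)\de s-2,\\
\rho(C)&=12\int_0^1\!\!\int_0^1C\de u\de v-3,&
\gamma(C)&=4\int_0^1\bigl(C(s,s)+C(s,1-s)\bigr)\de s-2,
\end{align*}
see \cite[Sec.~5.1]{Nelsen}.
Each is nondecreasing in the pointwise order of copulas and equals $1$ only at $M$.
We have $0\le\xi\le1$, and $\xi=1$ if the second variable is a function of the first.
In a convex class of copulas, the values of $\xi$ at a fixed value of $\beta$ form an interval, because $\beta$ is affine and $\xi$ is a polynomial along line segments \cite[Lemma~2.1]{OR}.

\medskip\noindent\emph{Dependence concepts.}
A copula $C$ is SI if $C(\cdot,v)$ is concave for all $v$, and CI if both $C$ and $C^\top$ are SI.
With $D\coloneqq C-\Pi$, tail monotonicity of $C^\top$ means that, for every $u$,
\begin{equation}\label{eq:tail}
v\mapsto\frac{D(u,v)}{v}\text{ is nonincreasing on }(0,1],\qquad
v\mapsto\frac{D(u,v)}{1-v}\text{ is nondecreasing on }[0,1).
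\end{equation}
This holds if $C^\top$ is SI, since $D(u,\cdot)$ is then concave and vanishes at $0$ and $1$.
Following \cite{BSS}, we call $C$ \emph{totally positive as a measure} if
\begin{equation}\label{eq:tp}
\mu_C(I_1\times J_1)\,\mu_C(I_2\times J_2)\ge\mu_C(I_1\times J_2)\,\mu_C(I_2\times J_1)
\end{equation}
for all intervals $I_1<I_2$ and $J_1<J_2$, where $<$ is meant elementwise.
A density that is totally positive of order two ($\mathrm{TP}_2$) gives \eqref{eq:tp} by integration.
Taking adjacent intervals $I_1,I_2$ of equal length with $J_1=[0,v]$ and $J_2=(v,1]$ shows that \eqref{eq:tp} implies SI, and by symmetry CI.

\medskip\noindent\emph{The disagreement function.}
For a copula $C$, define $E=E_C\colon\R^2\to\R$ by
\[
E(u,v)\coloneqq
\begin{cases}
u+v-2C(u,v),&(u,v)\in[0,1]^2,\\
|u-v|,&\text{otherwise}.
\end{cases}
\]
If $(U,V)$ has distribution function $C$ and $(u,v)\in[0,1]^2$, then $E(u,v)$ is the probability that exactly one of the events $U\le u$ and $V\le v$ occurs.
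On the unit square, $E-|u-v|=2(M-C)$ is nonnegative, and it vanishes on the boundary.
The function $E$ is $1$-Lipschitz in each variable.
For $v\in[0,1]$, the section $E(\cdot,v)$ has slope $-1$ to the left of $[0,1]$ and slope $1$ to the right, so it is convex exactly when $C(\cdot,v)$ is concave.
Hence $C$ is CI if and only if $E$ is \emph{separately convex}, that is, convex in each variable on $\R$.

Since $\partial_1C$ and $\partial_2C$ both have integral $\frac12$ over the unit square, the definitions give
\begin{equation}\label{eq:E}
\begin{aligned}
1-\beta&=2E(\tfrac12,\tfrac12),&
1-\xi&=\tfrac32\iint_{\R^2}\bigl(1-(\partial_1E)^2\bigr),\\
1-\psi&=3\int_\R E(s,s)\de s,&
1-\tau&=\iint_{\R^2}\bigl(1+\partial_1E\,\partial_2E\bigr),\\
1-\rho&=6\iint_{\R^2}\bigl(E-|u-v|\bigr),\quad&
1-\gamma&=2\int_\R\bigl(E(s,s)+E(s,1-s)-|2s-1|\bigr)\de s.
\end{aligned}
\end{equation}
Points outside the unit square contribute nothing to these integrals.

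We call $F\colon\R^2\to\R$ a \emph{profile} if
\begin{itemize}
\item $F$ is convex and $1$-Lipschitz in each variable,
\item $F(x,y)\ge|x-y|$, with equality outside a bounded set, and
\item $F(0,0)=1$.
\end{itemize}
If $F$ is a profile, then so is $(x,y)\mapsto F(y,x)$.
If $C$ is CI and $r\coloneqq E_C(t,t)>0$, then
\begin{equation}\label{eq:profile}
F(x,y)\coloneqq r^{-1}E_C(t+rx,\,t+ry)
\end{equation}
is a profile, which we call the \emph{profile of $C$ at $t$}.

We need two known estimates for $\xi$.
The first is from the proof of \cite[Prop.~4.1]{OR}, and the second is from \cite[Thm.~4.2]{SS} and \cite[Thm.~2.4]{RockelFootrule}.
We include their short proofs.

\begin{lemma}[Two estimates for $\xi$]\label{lem:known}
Let $C$ be a copula and $g(v)\coloneqq2C(\frac12,v)-v$.
\begin{enumerate}
\item $\xi(C)\ge6\int_0^1g(v)^2\de v$, with equality if and only if $C(u,v)=uv+\ell(u)g(v)$ for all $u,v$.
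\item If $C$ is SI, then $\xi(C)\le\psi(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h_v\coloneqq\partial_1C(\cdot,v)$, so that $\int_0^1h_v\de u=v$.

(i) We have $\xi(C)=6\int_0^1\!\int_0^1(h_v(u)-v)^2\de u\de v$.
The function $h_v-v$ has mean $g(v)$ on $[0,\frac12]$ and mean $-g(v)$ on $[\frac12,1]$, so Jensen's inequality gives the bound.
Equality means that, for a.e.\ $v$, this function is a.e.\ constant on each half.
By integration and continuity, this is equivalent to the stated formula for $C$.

(ii) Choose $h_v$ nonincreasing with values in $[0,1]$.
The functions $\mathbf 1_{[0,v]}-h_v$ and $h_v-h_v(v)$ are both nonnegative on $[0,v]$ and both nonpositive on $(v,1]$, and the first has integral zero.
Integrating their product gives $\int_0^1h_v^2\de u\le C(v,v)$.
Now integrate over $v$.
\end{proof}

\section{Checkerboard and block copulas}\label{sec:blocks}

A single two-parameter family fills all regions in Theorems~\ref{thm:main} and~\ref{thm:conc}.
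For $c,L\in[0,1]$, let $G_{c,L}$ be the ordinal sum that places a scaled copy of $\Gamma_c$ on the square $[\frac{1-L}2,\frac{1+L}2]^2$ and agrees with $M$ elsewhere.
Then $G_{b,1}=\Gamma_b$, $G_{0,1-b}=O_b$ and $G_{c,0}=M$.
The formulas below are instances of the usual scaling rules for ordinal sums, see, e.g., \cite[Sec.~3]{KLMS}.

\begin{proposition}[The interpolating family]\label{prop:family}
The copula $G_{c,L}$ is CI, exchangeable, radially symmetric and totally positive as a measure.
Its coefficients are
\begin{gather*}
\beta=1-L(1-c),\qquad\xi=1-L^2(1-\tfrac12c^2),\qquad\tau=\psi=1-L^2(1-\tfrac12c),\\
\gamma=1-L^2(1-\tfrac23c),\qquad\rho=1-L^3(1-\tfrac34c).
\end{gather*}
For $b\in[0,1]$ and $\kappa\in\{\xi,\tau,\psi,\gamma,\rho\}$, every value between $\kappa(\Gamma_b)$ and $\kappa(O_b)$ is attained by some $G_{c,L}$ with $\beta=b$.
\end{proposition}

\begin{proof}
The density of $\Gamma_c$ is $1+c$ on $[0,\frac12]^2\cup[\frac12,1]^2$ and $1-c$ on the rest of the unit square.
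This gives both symmetries.
Write $\mu_{G_{c,L}}=\mu_0+\mu_1$, where $\mu_0$ is the restriction to the central square.
The measure $\mu_0$ has a $\mathrm{TP}_2$ density, so it satisfies \eqref{eq:tp}.
Suppose that the right-hand side of \eqref{eq:tp} is positive for $\mu_0+\mu_1$.
Then both $I_1\times J_2$ and $I_2\times J_1$ meet the support.
Every point of the first rectangle is discordant with every point of the second, while a diagonal point outside the central square is discordant with no point of the support.
Hence $\mu_1$ vanishes on both rectangles, and \eqref{eq:tp} follows from the inequality for $\mu_0$.
In particular, $G_{c,L}$ is CI.

For $L=1$, the formulas follow from $\int_0^1\ell=\frac14$, $\int_0^1\ell^2=\frac1{12}$, $\int_0^1u\ell'(u)\de u=-\frac14$ and $\int_0^1\ell\ell'=0$.
For $L=0$ they are trivial.
For $0<L<1$ they follow from \eqref{eq:E} and
\[
E_{G_{c,L}}(\tfrac12+Lx,\tfrac12+Ly)=L\,E_{\Gamma_c}(\tfrac12+x,\tfrac12+y).
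\]
Finally, the set $\{(c,L)\in[0,1]^2:L(1-c)=1-b\}$ is connected and contains $(b,1)$ and $(0,1-b)$, and the coefficients are continuous in $(c,L)$.
\end{proof}

For $I=[t-r,t+r]\subseteq[0,1]$ with $r>0$, the block copula $O_I$ has $E(t,t)=r$, and its profile at $t$ is
\[
F_*(x,y)\coloneqq
\begin{cases}
1-xy,&(x,y)\in[-1,1]^2,\\
|x-y|,&\text{otherwise}.
\end{cases}
\]
By \eqref{eq:E},
\begin{equation}\label{eq:block}
\xi(O_I)=\tau(O_I)=\psi(O_I)=1-4r^2.
\end{equation}
Conversely, suppose that the profile \eqref{eq:profile} of a CI copula $C$ is $F_*$.
Then $E_C(s,s)>0$ for $|s-t|<r$, so $[t-r,t+r]\subseteq[0,1]$, and $C=O_{[t-r,t+r]}$.
The next lemma will identify this case.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $F$ be a profile.
If $F(1,1)=F(-1,-1)=0$, then $F=F_*$ on $[-1,1]^2$.
If $F(s,s)=0$ for all $|s|\ge1$, then $F=F_*$ on $\R^2$.
\end{lemma}

\begin{proof}
If $F(s,s)=0$, then the Lipschitz property and the bound $F\ge|x-y|$ give $F=|x-y|$ on the lines $x=s$ and $y=s$.
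Under the first assumption, the separately convex function $F-(1-xy)$ therefore vanishes on the boundary of $[-1,1]^2$.
It also vanishes at the origin.
A convex function that vanishes at $-1$, $0$ and $1$ vanishes on $[-1,1]$.
Applying this to the horizontal axis and then to each vertical segment proves the first claim.
Under the second assumption, the lines $x=s$ and $y=s$ with $|s|\ge1$ cover the rest of the plane.
\end{proof}

\section{The region for conditionally increasing copulas}\label{sec:ci}

We begin with the left boundary, for which tail monotonicity in the reverse direction is enough.
The right boundary will come from the diagonal inequality in Lemma~\ref{lem:diag}.

\begin{proposition}[Sharp lower bound]\label{prop:lower}
Let $C^\top$ be tail monotone and $b\coloneqq\beta(C)$.
Then $b\ge0$ and $\xi(C)\ge b^2/2$, with equality in the latter if and only if $C=\Gamma_b$.
If $C$ is also SI, then $C\ge\Gamma_b$ pointwise.
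\end{proposition}

\begin{proof}
The function $g=2D(\frac12,\cdot)$ satisfies $g(\frac12)=b/2$ and $g(0)=g(1)=0$.
So \eqref{eq:tail} gives $b\ge0$ and $g\ge b\ell$.
By Lemma~\ref{lem:known}(i),
\[
\xi(C)\ge6\int_0^1g^2\de v\ge6b^2\int_0^1\ell^2\de v=\tfrac12b^2.
\]
Both steps are equalities exactly when $D(u,v)=\ell(u)g(v)$ and $g=b\ell$, that is, when $C=\Gamma_b$.
If $C$ is SI, then concavity of $D(\cdot,v)$ gives $D(u,v)\ge\ell(u)g(v)\ge b\,\ell(u)\ell(v)$.
\end{proof}

The next proof applies convexity alternately in the two variables along the anti-diagonal.
Such staircase arguments, and the weight $s^{-2}$ that they produce, are known from work on Tartar's problem of describing the diagonal sections of separately convex functions \cite{CFMM,KP,Tartar}.
We combine two integrating factors, chosen so that $F_*$ is an equality case.

\begin{lemma}[A sharp inequality on the diagonal]\label{lem:diag}
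Every profile $F$ satisfies $\int_\R F(s,s)\de s\ge\frac43$, with equality if and only if $F=F_*$.
\end{lemma}

\begin{proof}
For $s\ge0$, put
\[
d(s)\coloneqq F(s,s)+F(-s,-s),\qquad a(s)\coloneqq F(s,-s)+F(-s,s).
\]
Both functions are Lipschitz and nonnegative, and $a(s)=4s$ for large $s$.
Midpoint convexity in each variable gives
\begin{equation}\label{eq:four}
a(s)+d(s)\ge2F(s,0)+2F(-s,0)\ge4F(0,0)=4.
\end{equation}
For $s,h>0$, convexity of $F(\cdot,-s)$ and of $F(s+h,\cdot)$ gives
\begin{align*}
F(s+h,-s)-F(s,-s)&\ge\frac h{2s}\bigl(F(s,-s)-F(-s,-s)\bigr),\\
F(s+h,-s-h)-F(s+h,-s)&\ge\frac h{2s}\bigl(F(s+h,-s)-F(s+h,s)\bigr).
\end{align*}
We add these inequalities, divide by $h$ and let $h\downarrow0$.
This yields $s\frac{\mathrm d}{\mathrm ds}F(s,-s)\ge F(s,-s)-\frac12d(s)$ for a.e.\ $s>0$.
The same holds with the arguments of $F$ interchanged, and therefore
\begin{equation}\label{eq:ode}
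s\,a'(s)\ge a(s)-d(s)\qquad\text{for a.e.\ }s>0.
\end{equation}

On $(0,1)$, \eqref{eq:ode} and \eqref{eq:four} give $(sa)'\ge2a-d\ge8-3d$.
On $(1,\infty)$, \eqref{eq:ode} gives $(a/s)'\ge-d/s^2$.
Integrating both and using $a(s)/s\to4$, we obtain
\[
8-3\int_0^1d(s)\de s\le a(1)\le4+\int_1^\infty\frac{d(s)}{s^2}\de s.
\]
Consequently,
\[
3\int_\R F(s,s)\de s=3\int_0^\infty d(s)\de s\ge4+\int_1^\infty\bigl(3-s^{-2}\bigr)d(s)\de s\ge4.
\]
Equality forces $d=0$ on $[1,\infty)$, and then $F=F_*$ by Lemma~\ref{lem:rigid}.
Conversely, $\int_{-1}^1(1-s^2)\de s=\frac43$.
\end{proof}

\begin{proposition}[Sharp upper bound]\label{prop:upper}
Let $C$ be CI, $t\in[0,1]$ and $r\coloneqq E_C(t,t)$.
Then
\[
\xi(C)\le\psi(C)\le1-4r^2.
\]
Each of $\xi(C)$ and $\psi(C)$ equals $1-4r^2$ if and only if $[t-r,t+r]\subseteq[0,1]$ and $C=O_{[t-r,t+r]}$.
\end{proposition}

\begin{proof}
The first inequality is Lemma~\ref{lem:known}(ii).
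If $r=0$, the claim holds because $\psi(C)=1$ only for $C=M=O_{[t,t]}$.
If $r>0$, let $F$ be the profile of $C$ at $t$.
By \eqref{eq:E} and Lemma~\ref{lem:diag},
\[
1-\psi(C)=3r^2\int_\R F(s,s)\de s\ge4r^2.
\]
Equality for $\xi$ implies equality for $\psi$, which implies $F=F_*$ and hence $C=O_{[t-r,t+r]}$.
The converse is \eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:lower} gives $\beta\ge0$, the lower bound and its equality case.
Proposition~\ref{prop:upper} with $t=\frac12$ and $r=(1-b)/2$ gives the upper bound and its equality case.
By Proposition~\ref{prop:family}, all values in between are attained by copulas with the stated properties.
\end{proof}

\section{The regions for the classical coefficients}\label{sec:conc}

The bound for $\tau$ is not a consequence of the bound for $\psi$, since a CI copula can have $\tau>\psi$.
For example, $uv+u(1-u)v(1-v)$ has $\tau=\frac29$ and $\psi=\frac15$.
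In view of \eqref{eq:E}, we have to show that
\[
J(F)\coloneqq\iint_{\R^2}\bigl(1+\partial_1F\,\partial_2F\bigr)\de x\de y
\]
is at least $4$ for every profile $F$.
Lemma~\ref{lem:cross} bounds $J(F)$ in terms of the two sections through an arbitrary point.
Lemma~\ref{lem:anti} estimates the resulting expression on the anti-diagonal, and Proposition~\ref{prop:tau} selects the point.

\medskip\noindent\emph{Section areas.}
For a profile $F$, define
\begin{gather*}
P(x)\coloneqq x^2+\int_\R\bigl(F(x,y)-|x-y|\bigr)\de y,\qquad
Q(y)\coloneqq y^2+\int_\R\bigl(F(x,y)-|x-y|\bigr)\de x,\\
\Phi(x,y)\coloneqq P(x)+Q(y)-2xy.
\end{gather*}
Let $R>1$ be so large that $F=|x-y|$ outside $(-R,R)^2$.
For $|x|\le R$ we have $\int_{-R}^R|x-y|\de y=R^2+x^2$, and hence
\begin{equation}\label{eq:P}
P(x)=\int_{-R}^RF(x,y)\de y-R^2.
\end{equation}
The analogous formula holds for $Q$.
Since $R$ can be arbitrarily large, $P$ and $Q$ are convex on $\R$.

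\begin{lemma}[Reduction to two sections]\label{lem:cross}
Let $F$ be a profile and $p,q\in\R$.
If $m$ is a subgradient of $P$ at $p$ and $n$ is a subgradient of $Q$ at $q$, then
\[
J(F)\ge2\Phi(p,q)+(m-2q)(n-2p).
\]
\end{lemma}

\begin{proof}
Take $R$ as above with $R>|p|,|q|$.
In this proof, all integrals extend over $[-R,R]$ or $[-R,R]^2$.
By \eqref{eq:P} and dominated convergence, each one-sided derivative of $P$ at $p$ is the integral of the corresponding one-sided derivative of $F(\cdot,y)$ at $p$.
A convex combination of the two integrands therefore gives a measurable function $f_1$ such that $f_1(y)\in[-1,1]$ is a subgradient of $F(\cdot,y)$ at $p$ and $\int f_1=m$.
In the same way, we choose subgradients $f_2(x)\in[-1,1]$ of $F(x,\cdot)$ at $q$ with $\int f_2=n$.
Put
\begin{align*}
H(x,y)&\coloneqq\partial_1F(x,y)+\sgn(y-q),&H_0(y)&\coloneqq f_1(y)+\sgn(y-q),\\
K(x,y)&\coloneqq\partial_2F(x,y)+\sgn(x-p),&K_0(x)&\coloneqq f_2(x)+\sgn(x-p).
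\end{align*}
Then $\int H_0=m-2q$ and $\int K_0=n-2p$.

Since $F(R,y)+F(-R,y)=2R$ for $|y|\le R$, formula \eqref{eq:P} gives
\[
\iint\partial_1F(x,y)\sgn(x-p)=\int\bigl(2R-2F(p,y)\bigr)\de y=2R^2-2P(p).
\]
Likewise, $\iint\partial_2F(x,y)\sgn(y-q)=2R^2-2Q(q)$.
Moreover, $\iint\partial_1F\,\partial_2F=J(F)-4R^2$ and $\iint\sgn(x-p)\sgn(y-q)=4pq$.
The sum of these four integrals is $\iint HK=J(F)-2\Phi(p,q)$.
As $HK-H_0K_0=(H-H_0)K+H_0(K-K_0)$, we obtain the identity
\begin{multline}\label{eq:identity}
J(F)-2\Phi(p,q)-(m-2q)(n-2p)\\
=\iint\bigl(\partial_1F(x,y)-f_1(y)\bigr)K(x,y)+\iint H_0(y)\bigl(\partial_2F(x,y)-f_2(x)\bigr).
\end{multline}
By convexity, $\partial_1F(x,y)-f_1(y)$ is nonnegative for $x>p$ and nonpositive for $x<p$.
The same is true of $K$, because $|\partial_2F|\le1$.
Similarly, both factors of the second integrand are nonnegative for $y>q$ and nonpositive for $y<q$.
Hence both integrands are nonnegative almost everywhere.
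\end{proof}

\begin{lemma}[A bound on the anti-diagonal]\label{lem:anti}
Let $F$ be a profile.
Then $\Phi(-z,z)\ge2$ for all $z\in\R$.
Equality implies that $z=0$ and that $F(s,0)=F(0,s)=1$ for all $s\in[-1,1]$.
\end{lemma}

\begin{proof}
Interchanging the arguments of $F$ interchanges $P$ and $Q$, so we may assume $z\ge0$.
The function
\[
B(s)\coloneqq\tfrac12\bigl(F(s,z)+F(-z,-s)\bigr)
\]
is convex and satisfies $B(s)\ge|s-z|$.
By the definition of $\Phi$,
\begin{equation}\label{eq:PhiB}
\tfrac12\Phi(-z,z)=2z^2+\int_\R\bigl(B(s)-|s-z|\bigr)\de s.
\end{equation}
Let $c\coloneqq z/(1+z)$, so that $(1-c)z=c$.
Convexity along each axis, followed by the Lipschitz property, gives
\begin{align*}
1=F(0,0)&\le(1-c)F(-z,0)+cF(1,0)\le(1-c)F(-z,0)+cF(1,z)+cz,\\
1=F(0,0)&\le(1-c)F(0,z)+cF(0,-1)\le(1-c)F(0,z)+cF(-z,-1)+cz.
\end{align*}
Averaging the two lines yields $(1-c)B(0)+cB(1)\ge1-cz$.
The intervals $[c-1,1-c]$ and $[1-c,1+c]$ have midpoints $0$ and $1$, so Jensen's inequality on each of them gives
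\[
\int_{c-1}^{c+1}B(s)\de s\ge2(1-c)B(0)+2cB(1)\ge2-2cz.
\]
The integral of $|s-z|$ over $[c-1,c+1]$ equals $1+(z-c)^2$ if $z-c\le1$, and $2(z-c)$ otherwise.
In both cases it is at most $1+(z-c)^2$.
Restricting the integral in \eqref{eq:PhiB} to this interval, we conclude that
\[
\tfrac12\Phi(-z,z)\ge2z^2+2-2cz-1-(z-c)^2=1+z^2-c^2.
\]
This is at least $1$, and it exceeds $1$ if $z>0$, because then $c<z$.

If $\Phi(0,0)=2$, the discarded part of the integral vanishes, so $B(s)=|s|$ for $|s|\ge1$.
Hence $F(\pm1,0)=F(0,\pm1)=1=F(0,0)$, and convexity makes both sections constant on $[-1,1]$.
\end{proof}

\begin{proposition}[Sharp bound for Kendall's $\tau$]\label{prop:tau}
Every profile satisfies $J(F)\ge4$, with equality if and only if $F=F_*$.
Consequently, if $C$ is CI, $t\in[0,1]$ and $r\coloneqq E_C(t,t)$, then $\tau(C)\le1-4r^2$, with equality if and only if $[t-r,t+r]\subseteq[0,1]$ and $C=O_{[t-r,t+r]}$.
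\end{proposition}

\begin{proof}
The function $z\mapsto\Phi(-z,z)=P(-z)+Q(z)+2z^2$ is convex and at least $4z^2$, so it has a minimizer $z$.
By the sum rule for subgradients, there are subgradients $m$ of $P$ at $-z$ and $n$ of $Q$ at $z$ with $-m+n+4z=0$.
For $(p,q)=(-z,z)$, this says that $m-2q=n-2p$.
Lemmas~\ref{lem:cross} and~\ref{lem:anti} now give
\[
J(F)\ge2\Phi(-z,z)+(m-2z)^2\ge4.
\]

Suppose that $J(F)=4$.
By Lemma~\ref{lem:anti}, $z=0$ and $F(s,0)=F(0,s)=1$ for $|s|\le1$.
Moreover, both integrands in \eqref{eq:identity} vanish almost everywhere.
For $|y|<1$, the subgradient inequality at $x=\pm R$ reads
\[
R\mp y=F(\pm R,y)\ge1\pm Rf_1(y).
\]
Hence $|f_1(y)|<1$, and so $H_0(y)\ne0$ for $0<|y|<1$.
It follows that $\partial_2F(x,y)=f_2(x)$ almost everywhere on $[-R,R]\times[-1,1]$.
Thus $F(x,\cdot)$ is affine on $[-1,1]$ for a.e.\ $x\in[-R,R]$, and by continuity for all such $x$.
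In particular,
\[
0\le F(1,1)=2F(1,0)-F(1,-1)\le2-2=0,
\]
and in the same way $F(-1,-1)=0$.
By Lemma~\ref{lem:rigid}, $F=1-xy$ on $[-1,1]^2$.

This square already contributes $4$ to $J(F)$.
The integrand of $J$ is nonnegative, so $\partial_1F\,\partial_2F=-1$ almost everywhere outside the square.
Both derivatives lie in $[-1,1]$, and therefore $\partial_1F+\partial_2F=0$ almost everywhere there.
The Lipschitz function $F$ is thus constant in the direction $(1,1)$ on each of $(1,\infty)^2$ and $(-\infty,-1)^2$.
Since $F(s,s)=0$ for large $|s|$, we get $F(s,s)=0$ for all $|s|\ge1$, and Lemma~\ref{lem:rigid} gives $F=F_*$.
Conversely, $J(F_*)=4$.

For $r>0$, the statement about $C$ follows from $1-\tau(C)=r^2J(F)$, where $F$ is the profile of $C$ at $t$.
For $r=0$, it holds because $\tau(C)=1$ only for $C=M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Proposition~\ref{prop:lower} gives $C\ge\Gamma_b$.
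The lower bounds and all attainment statements therefore follow from Proposition~\ref{prop:family}.
The upper bounds for $\psi$ and $\tau$, with their equality cases, are Propositions~\ref{prop:upper} and~\ref{prop:tau} for $t=\frac12$ and $r=(1-b)/2$.

For $\gamma$ and $\rho$, we may assume $b<1$.
Here the symmetrization behind the coordinatewise Hermite--Hadamard inequality \cite{Dragomir} is enough.
Let $F$ be the profile of $C$ at $\frac12$, let $S(x,y)$ be the average of the four values $F(\pm x,\pm y)$, and put $w(x,y)\coloneqq\max\{|x|,|y|\}$.
Separate convexity gives $S\ge1$, and $F\ge|x-y|$ gives $S\ge\frac12(|x-y|+|x+y|)=w$.
By \eqref{eq:E},
\begin{align*}
1-\gamma(C)&=4r^2\int_\R\bigl(S(s,s)-|s|\bigr)\de s\ge4r^2\int_\R(1-|s|)_+\de s=(1-b)^2,\\
1-\rho(C)&=6r^3\iint_{\R^2}(S-w)\ge6r^3\iint_{\R^2}(1-w)_+=(1-b)^3.
\end{align*}
By continuity, equality in either line forces $S(s,s)=|s|$ for $|s|\ge1$.
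Since $F(s,-s)+F(-s,s)\ge4|s|$, this means $F(s,s)=0$ for $|s|\ge1$.
Lemma~\ref{lem:rigid} then gives $C=O_b$.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:tau} hold at every point of the diagonal, so they also control the uniform distance to $M$.

\begin{corollary}[Distance to comonotonicity]\label{cor:sup}
For every CI copula $C$ and $\kappa\in\{\xi,\tau,\psi\}$,
\[
\|M-C\|_\infty\le\tfrac14\sqrt{1-\kappa(C)},
\]
with equality if and only if $C=O_I$ for a closed, possibly degenerate, interval $I\subseteq[0,1]$.
\end{corollary}

\begin{proof}
With $s=\min\{u,v\}$, we have $M(u,v)-C(u,v)\le s-C(s,s)$.
Hence $2\|M-C\|_\infty=\max_tE_C(t,t)$.
Applying the two propositions at a maximizer $t$ proves the inequality and shows that only block copulas can attain it.
They all do so by \eqref{eq:block}, because $\|M-O_I\|_\infty=|I|/4$.
\end{proof}

\begin{remark}
(a) For $0<b<1$, no CI copula with $\beta=b$ dominates all the others pointwise.
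Such a copula would maximize $\psi$ and would therefore be $O_b$.
But with $s=b/(1+b)$, the block copula $O_{[s,1]}$ also has $\beta=b$, and $O_{[s,1]}(s,s)=s>O_b(s,s)$.

(b) The bounds for $\xi$, $\tau$ and $\psi$ remain best possible among copulas with a $\mathrm{TP}_2$ density.
The copula $\Gamma_b$ has such a density.
For the upper bounds, replace each of the two comonotonic parts of $O_b$ by $k$ independence blocks of equal size.
The resulting copula has a $\mathrm{TP}_2$ density and $\beta=b$, and \eqref{eq:E} gives $\xi=\tau=\psi=1-(1-b)^2-b^2/(2k)$.
\end{remark}

\section{The regions under weaker assumptions}\label{sec:weak}

The left boundary in Theorem~\ref{thm:weak} is already covered by Proposition~\ref{prop:lower}.
For the right boundary in part~(ii), we use the functions
\[
N_b(u,v)\coloneqq\min\bigl\{u,\ v,\ uv+k_b(v)\bigr\},\qquad k_b(v)\coloneqq\tfrac b2\max\{v,1-v\},\qquad b\in[0,1].
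\]

\begin{proposition}[Tail monotone boundary copulas]\label{prop:N}
The function $N_b$ is an SI copula, and $N_b^\top$ is tail monotone.
It satisfies $\beta(N_b)=b$ and $\xi(N_b)=1-\frac34(1-b)^2-\frac14(1-b)^3$.
\end{proposition}

\begin{proof}
We have $\Pi\le N_b\le M$, which gives the boundary conditions of a copula, and $N_b(\frac12,\frac12)=(1+b)/4$.
As a minimum of affine functions, $N_b(\cdot,v)$ is concave.
Write
\[
N_b(u,v)-uv=\min\bigl\{u(1-v),\ v(1-u),\ k_b(v)\bigr\}.
\]
Each of the three terms satisfies \eqref{eq:tail}, and hence so does their minimum.

Fix $u\in(0,1)$ and let $v$ range over $(0,1)$.
The right derivative of $N_b$ in $u$ is $0$ if the second term is minimal, $1$ if the first term is the only minimal one, and $v$ otherwise.
Dividing the three terms by $v$ shows that the value $0$ is taken on an initial interval.
Dividing them by $1-v$ shows that the value $1$ is taken on a final interval.
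So the derivative is nondecreasing in $v$, and $N_b$ is a copula.

For fixed $v$, the derivative equals $v$ on an interval of length $\bigl(1-k_b(v)/(v(1-v))\bigr)_+$.
Using $1-\xi(C)=6\iint\partial_1C(1-\partial_1C)$, we find
\begin{align*}
1-\xi(N_b)&=6\int_0^1\bigl(v(1-v)-k_b(v)\bigr)_+\de v
=12\int_{1/2}^{1-b/2}v\bigl(1-\tfrac b2-v\bigr)\de v\\
&=\tfrac34(1-b)^2+\tfrac14(1-b)^3.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Both classes are convex and contain $\Gamma_b$, and Proposition~\ref{prop:lower} applies to both.
It therefore remains to find the largest value of $\xi$.

(i) Let $U$ be uniform on $[0,1]$, and let $\varepsilon$ be independent of $U$ and uniform on $\{0,1\}$.
Put $V=\frac14(2U+b)+\frac12\varepsilon(1-b)$ if $\frac b2<U<1-\frac b2$, and $V=U$ otherwise.
By \cite[Prop.~5.3]{OR}, the distribution function $R_b$ of $(U,V)$ is an SI copula with $\beta(R_b)=b$.
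The two middle branches have the disjoint ranges $(\frac b2,\frac12)$ and $(\frac12,1-\frac b2)$, so $U$ is a function of $V$.
Hence $C=R_b^\top$ belongs to the class and has $\xi(C)=1$.

(ii) By Proposition~\ref{prop:N} and Lemma~\ref{lem:known}(ii), it suffices to prove the upper bound with $\psi(C)$ in place of $\xi(C)$.
We may assume that $q\coloneqq(1-b)/4$ is positive.
The section $A\coloneqq C(\cdot,\frac12)$ is concave with $A(\frac12)=\frac12-q$, so there is $p\in\R$ with
\[
A(\tfrac12+s)\le\tfrac12-q+ps,\qquad|s|\le\tfrac12.
\]
Taking $s=\pm\frac12$ gives $2q\le p\le1-2q$.
For $0\le s\le\frac12$, the two conditions in \eqref{eq:tail} yield
\begin{align*}
v-C(v,v)&\ge2v\bigl(\tfrac12-A(v)\bigr)\ge(1+2s)(q-ps)&&\text{for }v=\tfrac12+s,\\
v-C(v,v)&\ge2(1-v)\bigl(v-A(v)\bigr)\ge(1+2s)\bigl(q-(1-p)s\bigr)&&\text{for }v=\tfrac12-s.
\end{align*}
We integrate the first line over $s\in[0,q/p]$ and the second over $s\in[0,q/(1-p)]$.
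Both intervals lie in $[0,\frac12]$, and $v-C(v,v)\ge0$ everywhere.
Since $1-\psi(C)=6\int_0^1(v-C(v,v))\de v$, we obtain
\[
1-\psi(C)\ge3q^2\Bigl(\frac1p+\frac1{1-p}\Bigr)+2q^3\Bigl(\frac1{p^2}+\frac1{(1-p)^2}\Bigr)\ge12q^2+16q^3.
\]
The right-hand side equals $\frac34(1-b)^2+\frac14(1-b)^3$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For conditionally increasing copulas, the value $\beta=b$ confines each of $\xi$, $\tau$, $\psi$, $\gamma$ and $\rho$ to the interval between its values at $\Gamma_b$ and $O_b$.
The two ends arise for different reasons.
The checkerboard copula is the pointwise smallest CI copula with $\beta=b$.
For $0<b<1$ there is no largest one, and the block copula is extremal because of integral inequalities that use convexity in both variables.
Theorem~\ref{thm:weak} shows that tail monotonicity cannot replace convexity in the second variable.

We have not determined any joint region of three coefficients.
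The region of $(\xi(C),\xi(C^\top),\beta(C))$ over CI copulas would show how asymmetric $\xi$ can be in this class.
It would also be useful to refine Corollary~\ref{cor:sup} to the best lower bound for $C(u,v)$ at each point of the unit square, given $\xi$ or $\tau$.

\end{document}
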